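\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GE}{\mathrm{GE}_N}
\newcommand{\Diag}{\mathrm{Diag}}
\newcommand{\HT}{\mathcal{H}_{\mathrm{Tik}}}
\newcommand{\HC}{\mathcal{H}_{\mathrm{CG}}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\hc}{\widehat{\bm{c}}}
\newcommand{\Rad}{\mathfrak{R}}

\begin{document}
\title{On the Sharp Dimension Exponent in Generalization Bounds for Compound Gaussian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compound Gaussian networks solve linear inverse problems by alternating scale variable updates with Tikhonov solutions. For fixed network size, signal dimension $n$, and $N$ training pairs, Lyons, Raj, and Cheney bounded their generalization error by $\mathcal{O}(n\sqrt{\ln(n)/N})$. They asked whether guarantees exist for much smaller training sets. In this paper, we prove that the exponent of $n$ cannot be lowered, even when all spectral norms are bounded by constants. Under mean-absolute error, one Tikhonov layer with a learned full covariance has worst-case generalization error $\min\{1,\sqrt{n\min\{M,n\}/N}\}$, up to a factor $n^{o(1)}$, where $M$ is the number of values taken by the scale variable. The rate therefore rises from $\sqrt{n/N}$ for a Gaussian prior to $n/\sqrt{N}$ for a compound Gaussian prior. For CG-Net, one descent step admits the smaller rate, whereas three steps force the larger one and defeat every learning rule on small training sets. The proofs store Reed--Muller codewords in a well-conditioned matrix. They also raise the known lower bound on the Rademacher complexity of width-$n$, depth-three ReLU networks with unit spectral norms from $\sqrt{n/N}$ to $n^{1-o(1)}/\sqrt{N}$ for $N\geq n^2$, which is the optimal exponent.
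\end{abstract}

\section*{Nomenclature}
\noindent\begin{tabular}{@{}lp{0.74\columnwidth}@{}}
$\odot$ & Entrywise product.\\
$(\bm{v})_+$ & Entrywise positive part (ReLU).\\
$\bm{e}_i$, $\bm{1}$ & Standard basis vector and all-ones vector.\\
$\mathcal{P}_{a,b}$ & Entrywise clipping to the interval $[a,b]$.\\
$\rho_r$ & Projection onto the ball $\{\norm{\bm{v}}_2\leq r\}$.\\
$A_{\bm{z}}$ & $=A\Diag(\bm{z})$, for a sensing matrix $A\in\R^{m\times n}$.\\
$\mathcal{P}_{\mathrm{full}}$ & Symmetric $n\times n$ matrices with spectrum in $[p_{\min},p_{\max}]$.\\
$p$, $\omega$ & Midpoint and half-length of $[p_{\min},p_{\max}]$.\\
$\lesssim$, $\asymp$ & Inequality and equality up to constant factors.
\end{tabular}

\section{Introduction}

\IEEEPARstart{U}{nrolling} turns an iterative algorithm into a trainable network~\cite{gregor}. Applied to least squares with a compound Gaussian (CG) prior, it gives CG-Net~\cite{cgnet} and DR-CG-Net~\cite{drcgnet}, which reconstruct images well from few training examples. Lyons, Raj, and Cheney~\cite{lrc} proved a generalization error bound (GEB) for a family, G-CG-Net, that contains both. When a dense matrix is learned, their GEB is small only after roughly $n^2$ training pairs. They left small training sets as an open problem and suggested that the Tikhonov solution might supply the missing structure.

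There is good reason to hope that about $n$ pairs suffice. The learned matrices have bounded spectral norm, and linear estimators of bounded spectral norm have generalization error $\mathcal{O}(\sqrt{n/N})$. The constructions that make parameter counting tight for ReLU networks~\cite{bhlm} use very large weights. For fixed-depth ReLU networks of width $n$ and unit spectral norms, the upper bound is $n/\sqrt{N}$ up to logarithms~\cite{bft}, but the best lower bounds that we know are of order $\sqrt{n/N}$~\cite{grs,vss}. In particular, the construction of~\cite{dg19} shatters nearly $n^2$ points of the unit ball only at margin about $n^{-1/2}$. For unrolled networks, the works~\cite{schnoor,kouni,shultzman} give upper bounds; see also the survey~\cite{chou}.

We show that this hope fails for very small CG networks with their usual losses. Specifically, we:
\begin{enumerate}
\item Determine, up to a factor $n^{o(1)}$, the worst-case generalization error of one Tikhonov layer for every number of scale patterns and every sample size. This layer alone attains the dimension exponent of~\cite{lrc}.
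\item Prove that three steps of CG-Net attain the same exponent, with a lower bound for arbitrary learning rules. For one step, we improve the GEB by a factor $\sqrt{n}$, up to logarithms.
\item Close the gap between the exponents $1/2$ and $1$ for ReLU networks with two hidden layers.
\end{enumerate}

Our proofs draw on two earlier ideas. The first is that one vector can carry many bits that a Lipschitz function then reads. It appears in~\cite{feldman,dg24,magen}, where the loss or activation is designed for that purpose. Here the loss and architecture are prescribed. The second is the link between locally decodable codes and suprema of random processes, developed for tensor norms in~\cite{bnr} and for smooth functions in~\cite{bdg}. We use the classical decoding of Reed--Muller codes along lines; see~\cite{trevisan}. What is new is that a scale variable, acting between two blocks of a covariance matrix, can translate a stored codeword, after which the mean-absolute error itself decodes it.

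\subsection{Generalization Error}

Let $\mathcal{S}$ consist of $N$ independent pairs $(\bm{y},\bm{c})$ from a distribution $\mathcal{D}$ of measurements and signals. For an estimator $\hc$ and a loss $L$, let $\mathcal{L}(\hc)$ and $\mathcal{L}_{\mathcal{S}}(\hc)$ be the averages of $L(\hc(\bm{y}),\bm{c})$ over $\mathcal{D}$ and $\mathcal{S}$, respectively. The \textbf{generalization error} of a hypothesis class $\mathcal{H}$ is
\[
\GE(\mathcal{H},\mathcal{D})=\E\sup_{\hc\in\mathcal{H}}\left[\mathcal{L}(\hc)-\mathcal{L}_{\mathcal{S}}(\hc)\right].
\]
This supremum is the quantity bounded in~\cite{lrc}. For a bounded loss, it has subgaussian fluctuations of order $N^{-1/2}$, so bounds in expectation and with high probability are interchangeable up to such a term.

\section{Compound Gaussian Networks}

The CG prior writes a signal as $\bm{z}\odot\bm{u}$, where $\bm{u}$ is Gaussian and $\bm{z}$ is a scale variable. For a covariance $P$, the Tikhonov estimate of $\bm{u}$ is
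\[
\mathcal{T}_{\bm{y}}(\bm{z};P)=PA_{\bm{z}}^T(I+A_{\bm{z}}PA_{\bm{z}}^T)^{-1}\bm{y}.
\]
Each network computes a scale variable from $\bm{y}$ and returns
\begin{equation}
\hc(\bm{y})=\rho_{c_{\max}}(\bm{z}\odot\mathcal{T}_{\bm{y}}(\bm{z};P)).\label{eq:out}
\end{equation}
We normalize $\norm{A}_2=1$ throughout.

\subsection{One Tikhonov Layer}

The class $\HT$ consists of the estimators (\ref{eq:out}) with
\[
\bm{z}=\mathcal{P}_{0,b}(A^T\bm{y}),\qquad P\in\mathcal{P}_{\mathrm{full}}.
\]
This is G-CG-Net with identity scale updates. Only $P$ is learned. We set $c_{\max}=2b\sqrt{n}$, which accommodates all images with pixels in $[0,2b]$.

\subsection{CG-Net}

We use the log-normal regularizer and the constants listed in~\cite[Section III-C]{lrc}: the scale range is $[1,e^3]$, the gradient clipping radius is $1$, and $c_{\max}=1$. A network with $K$ iterations of $J$ steps has size $T=KJ$. It starts from $\bm{z}^{(0)}=\mathcal{P}_{1,e^3}(A^T\bm{y})$. The initial estimate is clipped to the scale range because the regularizer is undefined at zero. For $1\leq t\leq T$,
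\begin{align*}
\bm{u}^{(t)}&=\mathcal{T}_{\bm{y}}(\bm{z}^{(J\lfloor(t-1)/J\rfloor)};\lambda I),\\
\bm{g}^{(t)}&=A_{\bm{u}^{(t)}}^T(A_{\bm{u}^{(t)}}\bm{z}^{(t-1)}-\bm{y})+\mu_t\psi(\bm{z}^{(t-1)}-\bm{1}),\\
\bm{z}^{(t)}&=\mathcal{P}_{1,e^3}(\bm{z}^{(t-1)}-B_t\rho_1(\bm{g}^{(t)})),
\end{align*}
where $\psi(x)=\ln(1+x)/(1+x)$. We call the first term of $\bm{g}^{(t)}$ the data gradient. The output is (\ref{eq:out}) with $\bm{z}=\bm{z}^{(T)}$ and $P=\lambda I$. The class $\HC$ is obtained by ranging over $\lambda\in[p_{\min},p_{\max}]$, $B_t\in\mathcal{P}_{\mathrm{full}}$, and $|\mu_t|\leq\mu$.

\subsection{Loss Functions}

Losses are evaluated after multiplying signals by $\sqrt{n}/c_{\max}$, so that the root-mean-square pixel value is at most one. The \textbf{mean-absolute error} (MAE) is then
\[
L(\bm{x},\bm{c})=\frac{\norm{\bm{x}-\bm{c}}_1}{\sqrt{n}\,c_{\max}}.
\]
The \textbf{SSIM loss}~\cite{ssim} of two $\sqrt{n}\times\sqrt{n}$ images is the average, over all square windows of a fixed size, of
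\begin{equation}
1-\frac{2\bar{x}\bar{c}+C_1}{\bar{x}^2+\bar{c}^2+C_1}\cdot\frac{2v_{xc}+C_2}{v_x+v_c+C_2}.\label{eq:ssim}
\end{equation}
Here $C_1,C_2>0$, and $\bar{x},\bar{c},v_x,v_c,v_{xc}$ are the means, variances, and covariance in the window, for fixed weights. The expression (\ref{eq:ssim}) lies in $[0,2]$ and has bounded gradient. Hence, on the ball of radius $c_{\max}$, both losses take values in $[0,2]$ and are $\mathcal{O}(1/c_{\max})$-Lipschitz.

\section{Generalization Error Bounds}

Section~\ref{sec:assume} fixes the conventions. Sections~\ref{sec:tik} and~\ref{sec:cg} treat the Tikhonov layer and CG-Net, and Section~\ref{sec:relu} gives the consequence for ReLU networks.

\subsection{Boundedness Assumptions}\label{sec:assume}

\begin{assumption}\label{as}
The numbers $b,\mu>0$, $0<p_{\min}<p_{\max}$, $K$, $J$, and the SSIM parameters are fixed. Furthermore, $\norm{A}_2=1$, and $\norm{\bm{c}}_2,\norm{\bm{y}}_2\leq c_{\max}$ almost surely.
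\end{assumption}

Assumption~\ref{as} is in force throughout and is satisfied by all of our examples. Implied constants, and the meaning of ``large $n$'', depend only on the fixed quantities. The dimension $n$ is even, and is a perfect square when SSIM is used. A distribution is \textbf{noiseless} if $\bm{y}=A\bm{c}$.

In this setting,~\cite[Theorem 1 and Corollary 3]{lrc} give
\begin{equation}
\GE(\mathcal{H},\mathcal{D})\lesssim\min\left\{1,n\sqrt{\ln(n)/N}\right\}\label{eq:lrc}
\end{equation}
for $\mathcal{H}=\HT$ and $\mathcal{H}=\HC$. To state the lower bounds, let
\[
\delta_n=\sqrt{\frac{\ln\ln n}{\ln n}},\qquad\delta\in[\delta_n,1/3],\qquad\varepsilon=(\ln n)^{-20/\delta}.
\]
All statements are uniform in $\delta$. A fixed $\delta$ makes $\varepsilon$ inverse polylogarithmic. The choice $\delta=\delta_n$ gives $\varepsilon=n^{-20\delta_n}=n^{-o(1)}$.

\subsection{One Tikhonov Layer}\label{sec:tik}

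\begin{theorem}[Generalization Error of a Tikhonov Layer]\label{thm:tik}
Let $L$ be the MAE and let $M\geq1$ be an integer.
\begin{enumerate}
\item For every $A$ and every $\mathcal{D}$ under which the scale variable $\bm{z}$ takes at most $M$ values,
\[
\GE(\HT,\mathcal{D})\lesssim\sqrt{nM/N}.
\]
\item Let $n$ be large and let $A=2^{-1/2}[\,I_{n/2}\;\;I_{n/2}\,]$ be twofold downsampling. There is a noiseless $\mathcal{D}$, with signals in $[0,2b]^n$ and at most $M$ values of $\bm{z}$, such that for all $N$
\[
\GE(\HT,\mathcal{D})\geq\varepsilon\min\bigg\{1,\sqrt{\frac{n\min\{M,n^{1-\delta}\}}{N}}\bigg\}.
\]
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{app:tik}. Taking $\delta=\delta_n$, and using (\ref{eq:lrc}) when $M>n$, gives the following.

\begin{corollary}
Over all $A$ and $\mathcal{D}$ with at most $M$ values of $\bm{z}$, the supremum of $\GE(\HT,\mathcal{D})$ under the MAE equals
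\[
\min\left\{1,\sqrt{n\min\{M,n\}/N}\right\}
\]
up to a factor $\exp(\mathcal{O}(\sqrt{\ln n\ln\ln n}))$, uniformly in $M$ and $N$.
\end{corollary}

\textbf{Observation:} The case $M=1$ is classical Tikhonov regularization, that is, a Gaussian prior. The proof of the upper bound allows an unrelated linear estimator for each scale pattern. Thus, for $M\leq n$, sharing one covariance among all patterns saves at most a factor $n^{o(1)}$ in the worst case. This holds however narrow the fixed interval $[p_{\min},p_{\max}]$ is.

\subsection{CG-Net}\label{sec:cg}

A \textbf{learning rule} is any map, possibly randomized, from training sets to estimators. It need not return a CG-Net.

\begin{theorem}[Lower Bound for CG-Net]\label{thm:cg}
Let $KJ\geq3$, let $L$ be the MAE or the SSIM loss, and let $n$ be large. There are a matrix $A\in\R^{(n/2)\times n}$ with orthonormal rows and a number $\gamma\geq\varepsilon$ with the following properties.
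\begin{enumerate}
\item There is a noiseless $\mathcal{D}$ such that for all $N$
\[
\GE(\HC,\mathcal{D})\geq\varepsilon\min\left\{1,\sqrt{n^{2-\delta}/N}\right\}.
\]
\item Let $N\leq\varepsilon n^{2-\delta}$. For every learning rule there is a noiseless $\mathcal{D}$ such that some member of $\HC$ has loss at most $\gamma$ on every pair in the support, while the output $\hc$ of the rule has $\E\mathcal{L}(\hc)\geq2\gamma$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{app:cg}. With $\delta=\delta_n$, part 1 matches (\ref{eq:lrc}) up to $n^{o(1)}$ for every $N$. Part 2 shows that the obstruction reaches trained networks: every empirical risk minimization rule has $\E[\mathcal{L}(\hc)-\mathcal{L}_{\mathcal{S}}(\hc)]\geq\gamma$ on some noiseless distribution. Since randomized rules are covered, passing to a PAC-Bayes posterior does not remove it.

A lower limit on the network size is necessary, as the next result shows. It is proved in Section~\ref{app:one}.

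\begin{theorem}[Improved GEB for One Step]\label{thm:one}
If $KJ=1$ then, for either loss and every $A$ and $\mathcal{D}$,
\[
\GE(\HC,\mathcal{D})\lesssim\sqrt{n\ln^3(2N)/N}.
\]
\end{theorem}

\subsection{ReLU Networks}\label{sec:relu}

\begin{corollary}\label{cor:relu}
Consider the functions $\bm{a}\mapsto\bm{w}_3^T(W_2(W_1\bm{a})_+)_+$ on the unit ball of $\R^n$, where $W_1,W_2\in\R^{n\times n}$ and $\norm{W_1}_2,\norm{W_2}_2,\norm{\bm{w}_3}_2\leq1$. For large $n$, they shatter at least $\varepsilon n^{2-\delta}$ points with margin $\varepsilon$. Their worst-case Rademacher complexity on $N$ points is at least $\varepsilon\min\{1,\sqrt{n^{2-\delta}/N}\}$. Both claims hold with $W_2$ and $\bm{w}_3$ fixed.
\end{corollary}

With one hidden layer, the complexity is at most $\norm{W_1}_F/\sqrt{N}\leq\sqrt{n/N}$ up to logarithms~\cite{vss,dg24}. Extensions of such bounds to deeper networks are asked for in~\cite{dg24}. Corollary~\ref{cor:relu} shows that this particular bound fails once a fixed second hidden layer of unit spectral norm is added.

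\section{Decoding with Bounded Spectral Norms}\label{sec:code}

This section builds the code behind all of the lower bounds. Let $Q$ be the smallest power of two with $Q\geq(\ln n)^{1/\delta}$, and let $h$ be the largest integer with $16Q^h\leq n$. Put
\[
D=Q^h,\qquad q=Q-1,\qquad\ell=\lfloor Q/h\rfloor.
\]
We have $(\ln n)^3\leq Q\leq2n^{\delta_n}$. For large $n$, it follows that $2\leq h\leq\frac12\ln n$ and $Q\geq6h^2$, so $\ell\geq\max\{6h,Q/(2h)\}$. Also $(2h)^h\leq Q^{\delta h}\leq n^\delta$. Hence
\begin{equation}
\frac{n}{16Q}<D\leq\frac{n}{16},\quad\ell^h\geq Dn^{-\delta},\quad n^{-1/2}\leq Q^{-20}.\label{eq:par}
\end{equation}
Since $\varepsilon\leq(2/Q)^{20}$, any quantity that is $\gtrsim Q^{-19}$ exceeds $\varepsilon$ for large $n$. We use this without further comment.

Let $\F$ be the field with $Q$ elements, and index $\R^D$ by $G=\F^h$. Identify the additive group of $G$ with a binary vector space, and define $\bm{\chi}_j=[(-1)^{\langle j,v\rangle}]_{v\in G}$. The Walsh--Hadamard matrix $H$, with columns $\bm{\chi}_j/\sqrt{D}$, is symmetric and orthogonal. It satisfies
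\begin{equation}
H\bm{\chi}_j=\sqrt{D}\bm{e}_j,\qquad H\Diag(\bm{\chi}_j)H=\Pi_j,\label{eq:shift}
\end{equation}
where $(\Pi_j\bm{x})_v=x_{j+v}$. Finally, let
\[
(R\bm{x})_v=\frac1q\sum_{t\in\F\setminus\{0\}}x_{tv}.
\]
As an average of permutation matrices, $R$ has $\norm{R}_2\leq1$.

\subsection{Storing Codewords}

Call $\bm{x}\in\{\pm1\}^G$ a \textbf{codeword} if $\prod_{t\neq0}x_{j+tv}=x_j$ for all $j\in G$ and $v\in G\setminus\{0\}$.

\begin{lemma}\label{lem:code}
For every $M\geq1$ there is a set $\I\subseteq G\times G$, whose second coordinates take at most $M$ values, such that
\begin{equation}
|\I|\gtrsim Q^{-2}n\min\{M,n^{1-\delta}\}\label{eq:size}
\end{equation}
and the following holds. For every $\sigma\in\{\pm1\}^{\I}$ there is a matrix $X$, whose columns $\bm{x}_i$ for $i\in G$ are codewords, with $(\bm{x}_i)_j=\sigma_{(i,j)}$ for all $(i,j)\in\I$ and
\begin{equation}
\norm{X}_2\leq Q\sqrt{D},\qquad\max_{v,i}|(HX)_{vi}|\leq Q.\label{eq:good}
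\end{equation}
\end{lemma}
\begin{proof}
Let $f$ be a uniformly random polynomial over $\F$ in $h$ variables, of degree less than $\ell$ in each. Set $x_v=(-1)^{\mathrm{Tr}f(v)}$, where $\mathrm{Tr}:\F\to\F_2$ is the trace. The total degree of $f$ is at most $h(\ell-1)\leq Q-2$, and $\sum_{t\in\F}t^r=0$ for $0\leq r\leq Q-2$. Thus $\sum_{t\in\F}f(j+tv)=0$, so $\bm{x}$ is a codeword.

By interpolation, the values of $f$ on a fixed product grid with $\ell$ points per side are independent and uniform. The same holds on any $\ell$ distinct points, because for each of them some product of $\ell-1$ affine functions vanishes at the others but not at that point. Let $X$ have $D$ independent columns distributed as $\bm{x}$. Its entries are then $6h$-wise independent uniform signs.

The expectation of $\mathrm{tr}((XX^T)^h)$ counts closed walks of length $2h$ in the complete bipartite graph, starting on the row side, that use each edge an even number of times. Such a walk visits at most $h+1$ vertices, so there are at most $D^{h+1}(h+1)^{2h}$ of them. By Markov's inequality,
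\[
\Pr(\norm{X}_2>Q\sqrt{D})\leq\left(\frac{(h+1)^2}{Q}\right)^h\leq\left(\frac38\right)^2<\frac14.
\]
Each entry of $HX$ has the same $6h$-th moment as a normalized sum of independent signs, which is at most $(6h)^{3h}\leq Q^{3h}$. It therefore exceeds $Q$ in absolute value with probability at most $D^{-3}$. By a union bound, (\ref{eq:good}) holds with probability greater than $1/2$.

Choose a subset $\Lambda$ of the grid with $\min\{M,\ell^h\}$ points. The pattern $((\bm{x}_i)_j)_{(i,j)\in G\times\Lambda}$ is uniformly distributed. Hence more than half of all sign patterns on $G\times\Lambda$ come from matrices that satisfy (\ref{eq:good}). By the Sauer--Shelah lemma~\cite[Lemma 6.10]{ssbd}, a subset of $\{\pm1\}^r$ that shatters no set of at least $r/2$ coordinates has at most $\sum_{s<r/2}\binom{r}{s}\leq2^{r-1}$ elements. Our patterns therefore shatter a set $\I$ with $|\I|\geq D|\Lambda|/2$. Now (\ref{eq:par}) gives (\ref{eq:size}).
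\end{proof}

\subsection{Reading One Bit}

The set $G\setminus\{0\}$ is partitioned into punctured lines $\{tv:t\neq0\}$ of $q$ points each. Number the points of each line by $0,\ldots,q-1$, and let $\tau_r=(2r-q)/q$ for $0\leq r\leq q$. For a point $v$ with number $r$, define
\[
(\theta_v^+,\theta_v^-)=\begin{cases}(\tau_r,\tau_{r+1})&r\text{ even}\\(\tau_{r+1},\tau_r)&r\text{ odd.}\end{cases}
\]
These thresholds lie in $[-1,1]$. For a union $V$ of punctured lines and $\bm{s}\in\R^D$, put
\[
\Phi_V(\bm{s})=\frac1D\sum_{v\in V}\left[(s_v-\theta_v^+)_+-(s_v-\theta_v^-)_+\right].
\]

\begin{lemma}\label{lem:read}
For every codeword $\bm{x}$ and every $j\in G$,
\[
\Phi_V(R\Pi_j\bm{x})=\frac{|V|}{Dq^2}(1+x_j).
\]
\end{lemma}
\begin{proof}
Fix a punctured line, and let $w$ be the number of its points $v$ with $x_{j+v}=1$. The vector $R\Pi_j\bm{x}$ equals $\tau_w$ on that line. The point numbered $r$ contributes $2(-1)^r/q$ to the sum if $r<w$, and zero otherwise. The line thus contributes $2/q$ if $w$ is odd and zero if $w$ is even. As $q$ is odd and $x_j=(-1)^{q-w}$, this contribution is $(1+x_j)/q$. There are $|V|/q$ lines.
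\end{proof}

\subsection{A Decoder with Two Hidden Layers}

For $k=(i,j)\in\I$, define the address $\bm{a}_k=(\bm{e}_i,\bm{e}_j,1)\in\R^{2D+1}$.

\begin{prop}\label{prop:relu}
There are $\gamma_0\asymp Q^{-3}$, a matrix $W_2$ with $2D-2$ rows, and a vector $\bm{w}_3$ with the following property. For every $\sigma\in\{\pm1\}^{\I}$ there is a square matrix $W_1$ such that
\[
\bm{w}_3^T(W_2(W_1\bm{a}_k)_+)_+=\gamma_0(1+\sigma_k)\quad\text{for all }k\in\I,
\]
and $\norm{W_1}_2,\norm{W_2}_2,\norm{\bm{w}_3}_2\leq1$.
\end{prop}
\begin{proof}
Take $X$ from Lemma~\ref{lem:code}, and let $Y=HX/(Q\sqrt{D})$. Then $\norm{Y}_2\leq1$, and the entries of $Y$ are at most $D^{-1/2}$ in absolute value. Let $R'$ be $R$ without its row $v=0$, and set
\begin{align*}
W_1&=\frac12\begin{bmatrix}Y&H&0\\-Y&-H&0\\0&0&1\end{bmatrix},\qquad
\bm{w}_3=\frac{1}{2\sqrt{D}}\begin{bmatrix}\bm{1}\\-\bm{1}\end{bmatrix},\\
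W_2&=\frac13\begin{bmatrix}R'H&R'H&-\bm{\theta}^+/(Q\sqrt{D})\\R'H&R'H&-\bm{\theta}^-/(Q\sqrt{D})\end{bmatrix}.
\end{align*}
Every block inside $W_1$ and $W_2$ has norm at most one, which gives the norm bounds. For $\bm{\pi}=Y\bm{e}_i+\bm{\chi}_j/\sqrt{D}$, the entrywise bound on $Y$ yields
\[
(\bm{\pi})_++(-\bm{\pi})_+=\bm{1}/\sqrt{D}+\bm{\chi}_j\odot Y\bm{e}_i.
\]
By (\ref{eq:shift}) and $R'\bm{e}_0=\bm{0}$, the matrix $R'H$ sends this vector to $R'\Pi_j\bm{x}_i/(Q\sqrt{D})$. The network output is therefore $\Phi_{G\setminus\{0\}}(R\Pi_j\bm{x}_i)/(12Q)$. Lemma~\ref{lem:read} gives the claim with $\gamma_0=(D-1)/(12DQq^2)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:relu}]
Take $M=n$ and pad with zeros. The unit vectors $\bm{a}_k/\sqrt3$ are shattered with margin $\gamma_0/\sqrt3$. Draw $N$ of them uniformly, and let $\sigma_k$ be the sign of the sum of the Rademacher variables attached to address $k$. By (\ref{eq:signs}) below, the expected Rademacher complexity is $\gtrsim\gamma_0\min\{1,\sqrt{|\I|/N}\}$. Now use (\ref{eq:size}).
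\end{proof}

\section{Conclusion and Future Work}

The linear dependence on signal dimension in the GEB of~\cite{lrc} is optimal up to $n^{o(1)}$, both for one Tikhonov layer with full covariance and for CG-Net of any fixed size at least three. Neither noise nor large norms are needed. Guarantees with a smaller exponent must therefore restrict the signal distribution, the sensing matrix, or the learned matrices, for example to tridiagonal ones.

Our results concern exponents. The hard distributions are finitely supported and are not models of natural images, and the factor $\varepsilon$ is too small to be informative at practical image sizes. We have not determined the sample size needed for an accuracy independent of $n$. The case $KJ=2$ also remains open, as does the analogue of Theorem~\ref{thm:tik} for squared error, where the loss no longer acts as our decoder.

\section{Appendix: Preliminaries}

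\subsection{Rademacher Complexity}

For a parameterized function $f$ on a sample of size $N$, let $f_t$ be its value on sample $t$. Write $\Rad(f)=\E\sup\sum_t\epsilon_tf_t$, where the $\epsilon_t$ are independent uniform signs and the supremum is over the parameters. The Rademacher complexity is $\Rad(f)/N$. We use four standard facts.
\begin{enumerate}
\item[(F1)] If $f$ is the loss of a hypothesis, then $\GE\leq2\E\Rad(f)/N$~\cite[Lemma 26.2]{ssbd}.
\item[(F2)] Composing $f$ with $1$-Lipschitz scalar maps, which may depend on $t$, does not increase $\Rad$~\cite[Lemma 26.9]{ssbd}. If $\phi:\R^2\to\R$ is $\tau$-Lipschitz, then $\Rad(\phi(f,f'))\leq\sqrt2\tau(\Rad(f)+\Rad(f'))$~\cite[Corollary 4]{maurer}.
\item[(F3)] For $\bm{g}_1,\ldots,\bm{g}_N$ in the Euclidean unit ball and $0<r\leq1$, the set $\{(\bm{w}^T\bm{g}_t)_t:\norm{\bm{w}}_2\leq1\}$ has an $r$-cover in $\norm{\cdot}_\infty$ of log-cardinality $\lesssim r^{-2}\ln(2N/r)$~\cite[Theorem 4]{zhang}.
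\item[(F4)] If $f$ takes values in $[0,1]$ and has $\norm{\cdot}_\infty$ covering numbers $\mathcal{N}(r)$ on the sample, then~\cite[Lemma A.5]{bft}
\[
\Rad(f)\lesssim\sqrt{N}\Big(1+\int_{N^{-1/2}}^1\sqrt{\ln\mathcal{N}(r)}\,dr\Big).
\]
\end{enumerate}

\subsection{From Sign Patterns to Generalization Error}

Draw $k_1,\ldots,k_N$ uniformly and independently from $\I$, and let $Y_k=\sum_{t:k_t=k}\epsilon_t$. With $\nu=N/|\I|$, we have $\E Y_k^2=\nu$ and $\E Y_k^4\leq\nu+3\nu^2$. H\"older's inequality gives $\E|Y_k|\geq\nu/\sqrt{1+3\nu}$, so
\begin{equation}
\frac1N\sum_{k\in\I}\E|Y_k|\geq\frac12\min\left\{1,\sqrt{|\I|/N}\right\}.\label{eq:signs}
\end{equation}

\begin{lemma}\label{lem:gap}
Let $(\bm{y}_k,\bm{c}_k^+,\bm{c}_k^-)$ and $o_k\in\R$ be given for $k\in\I$. Suppose that for each $\sigma\in\{\pm1\}^{\I}$ some $\hc_\sigma\in\mathcal{H}$ satisfies, for all $k$,
\[
\sigma_k\left[L(\hc_\sigma(\bm{y}_k),\bm{c}_k^+)-L(\hc_\sigma(\bm{y}_k),\bm{c}_k^-)-o_k\right]\geq\gamma>0.
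\]
Let $\mathcal{D}$ be the law of $(\bm{y}_k,\bm{c}_k^{\epsilon})$ for a uniform index $k$ and an independent uniform sign $\epsilon$. Then
\[
\GE(\mathcal{H},\mathcal{D})\geq\frac\gamma4\min\left\{1,\sqrt{|\I|/N}\right\}.
\]
\end{lemma}
\begin{proof}
Write $L(\hc_\sigma(\bm{y}_k),\bm{c}_k^{\epsilon})=m_k(\sigma)+\epsilon d_k(\sigma)/2$. Let $(k_t,\epsilon_t)$ generate the sample, and let $N_k$ count the occurrences of $k$. The difference $\mathcal{L}(\hc_\sigma)-\mathcal{L}_{\mathcal{S}}(\hc_\sigma)$ equals
\[
\sum_k\left(\frac1{|\I|}-\frac{N_k}N\right)m_k(\sigma)-\frac1{2N}\sum_kY_kd_k(\sigma).
\]
Choose $\sigma_k=-\mathrm{sign}(Y_k)$, breaking ties with independent fair coins. Conditionally on the indices, $\sigma$ is uniform. It is therefore independent of the counts, and the first sum has mean zero. Moreover, $-Y_kd_k(\sigma)\geq\gamma|Y_k|-o_kY_k$ and $\E Y_k=0$. Apply (\ref{eq:signs}).
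\end{proof}

\section{Appendix: Proof of Theorem~\ref{thm:tik}}\label{app:tik}

\textbf{Step (1)} proves the upper bound. For the lower bound, \textbf{Step (2)} chooses the measurements and the covariance, \textbf{Step (3)} shows that the output contains the line averages of a translated codeword, and \textbf{Step (4)} chooses signals for which the MAE decodes it.

\begin{proof}[Proof of Theorem~\ref{thm:tik}]
\textbf{Step (1).} Consider the $N'$ samples that share one value of $\bm{z}$, and divide $\bm{y}$ and $\bm{c}$ by $c_{\max}$. On these samples, each hypothesis has the form $\rho_1(W\bm{y})$ with $\norm{W}_2\leq b^2p_{\max}$. We take suprema over all such $W$. Let $\bm{w}_l^T$ be row $l$ of $W$, let $\varphi(s)=\max\{1,\sqrt{s}\}$, and define
\[
f=\norm{W\bm{y}}_2^2,\qquad f'=\frac1{\sqrt n}\sum_{l=1}^n|\bm{w}_l^T\bm{y}-c_l\varphi(f)|.
\]
The loss is $f'/\varphi(f)$, a Lipschitz function of the bounded pair $(f,f')$. We have $f=\langle W^TW,\bm{y}\bm{y}^T\rangle$ and $\norm{W^TW}_F\lesssim\sqrt n$. By Cauchy--Schwarz, any fixed weights $\alpha_t$ satisfy
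\[
\E\sup_W\sum_t\epsilon_t\alpha_tf_t\lesssim\Big(n\sum_t\alpha_t^2\Big)^{1/2}.
\]
In particular, $\Rad(f)\lesssim\sqrt{nN'}$. Similarly, $\Rad(\bm{w}_l^T\bm{y})\lesssim\sqrt{N'}$. As $\varphi$ is $1$-Lipschitz, (F2) gives
\[
\Rad(f')\lesssim\frac1{\sqrt n}\sum_{l=1}^n\Big(\sqrt{N'}+\Big(n\sum_tc_{t,l}^2\Big)^{1/2}\Big)\lesssim\sqrt{nN'},
\]
where we used $\sum_{t,l}c_{t,l}^2\leq N'$. By (F2) again, the loss has $\Rad\lesssim\sqrt{nN'}$ on these samples. Summing over the at most $M$ values of $\bm{z}$ gives $\sqrt{nMN}$, and (F1) proves part 1.

\textbf{Step (2).} Replacing $(\bm{y},\bm{c},\bm{z},P)$ by $(\bm{y}/b,\bm{c}/b,\bm{z}/b,b^2P)$ reduces part 2 to $b=1$, with a rescaled spectral interval. Then $c_{\max}=2\sqrt n$ and $L(\bm{x},\bm{c})=\norm{\bm{x}-\bm{c}}_1/(2n)$.

Write a signal as $\bm{c}=(\bm{s}+\bm{d},\bm{s}-\bm{d})$ with $\bm{s},\bm{d}\in\R^{n/2}$. Then $\bm{y}=A\bm{c}=\sqrt2\bm{s}$ and $A^T\bm{y}=(\bm{s},\bm{s})$. Split $\R^{n/2}$ into blocks $0,1,2$ of sizes $2D,2D,D$, followed by padding. For a sign vector $\bm{\chi}$, let $\iota(\bm{\chi})=((\bm{\chi})_+,(-\bm{\chi})_+)$. With $\Delta=[\,I_D\;\;{-I_D}\,]$ and $\Sigma=[\,I_D\;\;I_D\,]^T$, we have $\Delta\bm{1}=\bm{0}$ and
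\begin{equation}
\Delta\iota(\bm{\chi})=\bm{\chi},\qquad\Delta\Diag(\iota(\bm{\chi}))\Sigma=\Diag(\bm{\chi}).\label{eq:lift}
\end{equation}

Take $\I$ from Lemma~\ref{lem:code}. For $k=(i,j)\in\I$, let $\bm{y}_k=\sqrt2\bm{s}$, where
\[
\bm{s}=(\bm{1}+\iota(\bm{\chi}_i),\ \iota(\bm{\chi}_j),\ \bm{1},\ \bm{0}),\qquad\norm{\bm{s}}_2^2=7D.
\]
The matrix $\Diag(\bm{z})$ consists of two copies of the projection
\[
S=\Diag(\bm{1},\iota(\bm{\chi}_j),\bm{1},\bm{0}).
\]
It depends only on $j$, so $\bm{z}$ takes at most $M$ values.

Given $\sigma$, take $X$ from Lemma~\ref{lem:code}. Define matrices $E,F$ on $\R^{n/2}$ whose only nonzero blocks are
\[
E_{10}=E_{01}^T=-\frac{\Sigma HXH\Delta}{2Q\sqrt D},\qquad F_{21}=\frac12RH\Delta.
\]
Both have norm at most one. With $\eta=1/(200Q^3)$, set
\[
U=\frac1{\sqrt2}\begin{bmatrix}I&I\\I&-I\end{bmatrix},\quad
P=U\begin{bmatrix}pI+\eta E&\eta F^T\\\eta F&pI\end{bmatrix}U.
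\]
Since $\norm{P-pI}_2\leq2\eta$, we have $P\in\mathcal{P}_{\mathrm{full}}$ for large $n$.

\textbf{Step (3).} The matrix $U$ commutes with $\Diag(\bm{z})$, and $A=[\,I\;\;0\,]U$. Hence $\bm{z}\odot\mathcal{T}_{\bm{y}_k}(\bm{z};P)=(\widehat{\bm{s}}+\widehat{\bm{d}},\widehat{\bm{s}}-\widehat{\bm{d}})$, where
\begin{gather*}
\bm{r}=(I+S(pI+\eta E)S)^{-1}\bm{s},\\
\widehat{\bm{s}}=\bm{s}-\bm{r},\qquad\widehat{\bm{d}}=\eta SFS\bm{r}.
\end{gather*}
Both $\widehat{\bm{s}}$ and $\widehat{\bm{d}}$ have norm at most $\norm{\bm{s}}_2$. The output thus has squared norm at most $28D\leq c_{\max}^2$, and the projection in (\ref{eq:out}) is inactive.

Put $\beta=1/(1+p)$. As $S\bm{s}=\bm{s}$, we have $\bm{r}=\beta(I+\eta\beta SES)^{-1}\bm{s}$. In particular, $S\bm{r}=\bm{r}$, and $\bm{r}=\beta\bm{1}$ on block $2$. The Neumann series gives
\[
\norm{\bm{r}-\beta\bm{s}+\eta\beta^2SE\bm{s}}_2\leq6\eta^2\beta^2\sqrt D.
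\]
By (\ref{eq:shift}) and (\ref{eq:lift}), applying $H\Delta$ to block $1$ of $\bm{s}$ gives $\sqrt D\bm{e}_j$, and applying it to block $1$ of $SE\bm{s}$ gives $-\Pi_j\bm{x}_i/(2Q)$. Therefore, on block $2$,
\begin{equation}
\widehat{\bm{d}}=\tfrac12\eta\beta\sqrt D\,R\bm{e}_j+\kappa R\Pi_j\bm{x}_i+\bm{\xi},\label{eq:dhat}
\end{equation}
where $\kappa=\eta^2\beta^2/(4Q)\asymp Q^{-7}$ and
\[
\norm{\bm{\xi}}_1\leq\sqrt D\norm{\bm{\xi}}_2\leq6\eta^3\beta^2D=24\eta Q\kappa D.
\]
The first term of (\ref{eq:dhat}) vanishes on $V=G\setminus\F j$. This set is a union of punctured lines, and $|V|\geq D-Q\geq D/2$.

\textbf{Step (4).} Define $d_v^\pm=\kappa\theta_v^\pm-\beta$ for $v\in V$ in block $2$, and let $\bm{d}^\pm$ vanish elsewhere. Set $\bm{c}_k^\pm=(\bm{s}+\bm{d}^\pm,\bm{s}-\bm{d}^\pm)$. These signals do not depend on $\sigma$, and $A\bm{c}_k^\pm=\bm{y}_k$. For large $n$, we have $\kappa\leq\min\{\beta/2,1-\beta\}$, so they lie in $[0,2]^n$.

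The two signals differ only on the pixel pairs indexed by $V$. Such a pair contributes
\begin{equation}
2\max\{\beta,|\widehat d_v-d_v^\pm|\}\label{eq:pair}
\end{equation}
to $\norm{\hc(\bm{y}_k)-\bm{c}_k^\pm}_1$, because $\widehat s_v-s_v=-\beta$ and $|x+x'|+|x-x'|=2\max\{|x|,|x'|\}$. If $\xi_v$ were zero then, since $2\kappa\leq\beta$, the expression (\ref{eq:pair}) would equal
\[
2\beta+2\kappa\left((R\Pi_j\bm{x}_i)_v-\theta_v^\pm\right)_+.
\]
Its actual value differs from this by at most $2|\xi_v|$. Summing over $V$ and using Lemma~\ref{lem:read},
\begin{multline*}
L(\hc(\bm{y}_k),\bm{c}_k^+)-L(\hc(\bm{y}_k),\bm{c}_k^-)\\
=\frac{\kappa D}{n}\left[\frac{|V|}{Dq^2}(1+\sigma_k)+\mathrm{err}\right],
\end{multline*}
where $|\mathrm{err}|\leq48\eta Q\leq1/(4Q^2)$. As $|V|/(Dq^2)\geq1/(2Q^2)$, Lemma~\ref{lem:gap} applies with $o_k=\kappa|V|/(nq^2)$ and margin $\kappa D/(4nQ^2)\gtrsim Q^{-10}$. Combining it with (\ref{eq:size}) proves part 2.
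\end{proof}

\section{Appendix: Proof of Theorem~\ref{thm:cg}}\label{app:cg}

\textbf{Step (1)} chooses the measurements and parameters. \textbf{Step (2)} shows that the last three updates approximately evaluate the network of Proposition~\ref{prop:relu}. \textbf{Step (3)} uses the final Tikhonov solution to spread the decoded bit over half of the image. \textbf{Step (4)} estimates the losses, and \textbf{Step (5)} derives both claims.

\begin{proof}[Proof of Theorem~\ref{thm:cg}]
\textbf{Step (1).} Let $\mathsf{O}$ be a set of $n/2$ pixels, taken to be the upper half of the image for SSIM. Fix a pixel $o\notin\mathsf{O}$. The rows of $A$ are the $\bm{e}_l^T$ for $l\notin\mathsf{O}\cup\{o\}$, together with one last row that equals $2^{-1/2}$ at $o$, equals $n^{-1/2}$ on $\mathsf{O}$, and vanishes elsewhere. The rows are orthonormal and have disjoint supports.

Among the directly observed pixels, choose disjoint sets $\mathsf{H}_0,\mathsf{H}_1,\mathsf{H}_2$ of sizes $2D+1$, $2D+1$, and $2D-2$. This is possible by (\ref{eq:par}). Take $\I$ from Lemma~\ref{lem:code} with $M=n$, and put $\eta=Q^{-2}$. For $k\in\I$, let $\bm{y}_k$ equal $\eta\bm{a}_k$ on $\mathsf{H}_0$, equal $\eta$ in the last row, and vanish elsewhere.

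Given $\sigma$, take $W_1,W_2,\bm{w}_3$ from Proposition~\ref{prop:relu}. Set $\lambda=p$, $\mu_t=0$ for $t\leq T-2$, and $\mu_{T-1}=\mu_T=\bar\mu$, where $\bar\mu=\min\{\mu,1/p\}$. Each $B_t$ equals $pI$, except for the following off-diagonal blocks and their transposes:
\begin{gather*}
(B_{T-2})_{\mathsf{H}_1,\mathsf{H}_0}=\omega W_1,\qquad(B_{T-1})_{\mathsf{H}_2,\mathsf{H}_1}=-\omega W_2,\\
(B_T)_{o,\mathsf{H}_2}=-\omega\bm{w}_3^T.
\end{gather*}
Then $\norm{B_t-pI}_2\leq\omega$, so these parameters define a hypothesis $\hc_\sigma\in\HC$.

\textbf{Step (2).} We have $\bm{z}^{(0)}=\bm{1}$. Suppose that all iterates before step $t$ are within $\mathcal{O}(\eta^2)$ of $\bm{1}$. Here and below, vector errors are Euclidean. Since $AA^T=I$, we get $\bm{u}^{(t)}=\frac p{1+p}A^T\bm{y}_k+\mathcal{O}(\eta^3)$. The data gradient is thus
\begin{equation}
-\frac p{(1+p)^2}(A^T\bm{y}_k)\odot(A^T\bm{y}_k)+\mathcal{O}(\eta^4).\label{eq:grad}
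\end{equation}
For $x\geq0$, we have $\psi(x)\geq0$ and
\begin{equation}
x-\tfrac32x^2\leq\psi(x)\leq x.\label{eq:psi}
\end{equation}
By induction over the fixed number of steps, $\bm{g}^{(t)}$ and $\bm{z}^{(t)}-\bm{1}$ are $\mathcal{O}(\eta^2)$ for all $t$. For large $n$, the gradient clipping, the upper clipping at $e^3$, and the output projection are therefore inactive.

The Tikhonov solution and the data gradient act separately on the support of each row of $A$, and both vanish there if the corresponding measurement is zero. Different supports interact only through the three off-diagonal blocks of Step (1).

Until step $T-2$, the three active pixels of $\mathsf{H}_0$ follow the same scalar recursion. Hence $\bm{g}^{(T-2)}=-\alpha\bm{a}_k$ on $\mathsf{H}_0$, where $\alpha\asymp\eta^2$ by (\ref{eq:grad}) and $\alpha$ does not depend on $k$ or $\sigma$. The scales on $\mathsf{H}_1$ and $\mathsf{H}_2$ equal one before steps $T-2$ and $T-1$, respectively. Those steps set them to $\bm{1}+\bm{v}_1$ and $\bm{1}+\bm{v}_2$, where
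\[
\bm{v}_1=\omega\alpha(W_1\bm{a}_k)_+,\qquad\bm{v}_2=\omega\bar\mu(W_2\psi(\bm{v}_1))_+.
\]

At the last step, the scale at $o$ before clipping is
\[
\zeta+\omega\bar\mu\,\bm{w}_3^T\psi(\bm{v}_2),\qquad\zeta=z_o^{(T-1)}-p\,g_o^{(T)}.
\]
The number $\zeta$ does not depend on $k$ or $\sigma$. By (\ref{eq:grad}), (\ref{eq:psi}), and $p\bar\mu\leq1$, it satisfies $\zeta-1\asymp\eta^2$. By (\ref{eq:psi}), replacing $\psi$ by the identity in the last two displays causes an error $\mathcal{O}(\eta^4)$. Proposition~\ref{prop:relu} now shows that clipping at $o$ is inactive and that
\begin{equation}
z_o^{(T)}=\zeta+\vartheta(1+\sigma_k)+\mathcal{O}(Q^{-8}),\label{eq:zo}
\end{equation}
where $\vartheta=\alpha\omega^3\bar\mu^2\gamma_0\asymp Q^{-7}$.

\textbf{Step (3).} On $\mathsf{O}$, the final scale is a constant $\zeta'=1+\mathcal{O}(\eta^2)$ that does not depend on $k$ or $\sigma$. The output on $\mathsf{O}$ is the constant $f(z_o^{(T)})/\sqrt n$, where
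\[
f(z)=\frac{p\zeta'^2\eta}{1+p(z^2+\zeta'^2)/2}.
\]
We have $0\leq f\leq2\eta$, and $-f'\asymp\eta$ on $[1,2]$. Let $\phi_-=f(\zeta)$ and $\phi_+=f(\zeta+2\vartheta)$. By (\ref{eq:zo}),
\begin{equation}
|\phi_+-\phi_-|\asymp Q^{-9},\qquad|f(z_o^{(T)})-\phi_{\sigma_k}|\lesssim Q^{-10}.\label{eq:phi}
\end{equation}
Let $\bm{c}_k^\pm$ equal $\eta\bm{a}_k$ on $\mathsf{H}_0$, equal $\phi_\pm/\sqrt n$ on $\mathsf{O}$, equal $\sqrt2(\eta-\phi_\pm/2)$ at $o$, and vanish elsewhere. These signals do not depend on $\sigma$, have norm $\mathcal{O}(\eta)$, and satisfy $A\bm{c}_k^\pm=\bm{y}_k$. Outside $\mathsf{O}$, both they and $\hc_\sigma(\bm{y}_k)$ are supported on the same four pixels.

\textbf{Step (4).} We claim that there is $\gamma\gtrsim Q^{-18}$ such that, for all $k$, $\sigma$, and $\bm{x}\in\R^n$,
\begin{align}
L(\bm{x},\bm{c}_k^+)+L(\bm{x},\bm{c}_k^-)&\geq8\gamma,\label{eq:far}\\
L(\hc_\sigma(\bm{y}_k),\bm{c}_k^{\sigma_k})&\leq\gamma.\label{eq:near}
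\end{align}
For the MAE, the triangle inequality gives (\ref{eq:far}) with $\gamma=|\phi_+-\phi_-|/16$. The left side of (\ref{eq:near}) is $\mathcal{O}(Q^{-10}+n^{-1/2})$, which is at most $\gamma$ for large $n$ by (\ref{eq:par}) and (\ref{eq:phi}).

For SSIM, consider a window inside $\mathsf{O}$. The rescaled target is a constant $\phi\in[0,1]$ there, so the second fraction in (\ref{eq:ssim}) lies in $(0,1]$. The window loss is then at least
\[
\min\left\{1,\frac{(\bar x-\phi)^2}{\bar x^2+\phi^2+C_1}\right\}\gtrsim\min\{1,(\bar x-\phi)^2\}.
\]
A constant fraction of the windows lie inside $\mathsf{O}$, so (\ref{eq:far}) holds with some $\gamma\asymp Q^{-18}$. In (\ref{eq:near}), both images are constant on such a window, and its loss is $\mathcal{O}(Q^{-20})$ by (\ref{eq:phi}). The windows that cross the boundary of $\mathsf{O}$ or meet the four exceptional pixels form a fraction $\mathcal{O}(n^{-1/2})$. All other windows have zero loss. By (\ref{eq:par}), the total is $\mathcal{O}(Q^{-20})$, which proves (\ref{eq:near}) for large $n$.

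\textbf{Step (5).} By (\ref{eq:far}) and (\ref{eq:near}), the hypotheses $\hc_{-\sigma}$ satisfy the condition of Lemma~\ref{lem:gap} with $o_k=0$ and margin $6\gamma$. Since $|\I|\gtrsim Q^{-2}n^{2-\delta}$, part 1 follows.

For part 2, note that $N\leq|\I|/2$ for large $n$. Let $\mathcal{D}_\sigma$ be uniform on the pairs $(\bm{y}_k,\bm{c}_k^{\sigma_k})$. By (\ref{eq:near}), $\hc_\sigma$ has loss at most $\gamma$ on its support. Now draw $\sigma$ uniformly. With probability at least $1/2$, the index $k$ of a test pair is absent from the training set. Conditionally on the training and test indices, $\sigma_k$ is then uniform and independent of the rule's prediction at $\bm{y}_k$. By (\ref{eq:far}), the conditional expected loss is at least $4\gamma$. The average of $\E\mathcal{L}(\hc)$ over $\sigma$ is thus at least $2\gamma$, and some $\sigma$ attains this bound.
\end{proof}

\begin{thebibliography}{99}
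\bibitem{gregor} K. Gregor and Y. LeCun, ``Learning fast approximations of sparse coding,'' in \emph{Proc. ICML}, 2010.
\bibitem{cgnet} C. Lyons, R. G. Raj, and M. Cheney, ``A compound Gaussian least squares algorithm and unrolled network for linear inverse problems,'' \emph{IEEE Trans. Signal Process.}, vol. 71, 2023.
\bibitem{drcgnet} C. Lyons, R. G. Raj, and M. Cheney, ``Deep regularized compound Gaussian network for solving linear inverse problems,'' \emph{IEEE Trans. Comput. Imaging}, vol. 10, 2024.
\bibitem{lrc} C. Lyons, R. G. Raj, and M. Cheney, ``On generalization bounds for deep compound Gaussian neural networks,'' arXiv:2402.13106.
\bibitem{bhlm} P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian, ``Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks,'' arXiv:1703.02930.
\bibitem{bft} P. L. Bartlett, D. J. Foster, and M. Telgarsky, ``Spectrally-normalized margin bounds for neural networks,'' arXiv:1706.08498.
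\bibitem{grs} N. Golowich, A. Rakhlin, and O. Shamir, ``Size-independent sample complexity of neural networks,'' arXiv:1712.06541.
\bibitem{vss} G. Vardi, O. Shamir, and N. Srebro, ``The sample complexity of one-hidden-layer neural networks,'' arXiv:2202.06233.
\bibitem{dg19} A. Daniely and E. Granot, ``Generalization bounds for neural networks via approximate description length,'' in \emph{Proc. NeurIPS}, 2019.
\bibitem{schnoor} E. Schnoor, A. Behboodi, and H. Rauhut, ``Generalization error bounds for iterative recovery algorithms unfolded as neural networks,'' arXiv:2112.04364.
\bibitem{kouni} V. Kouni and Y. Panagakis, ``DECONET: An unfolding network for analysis-based compressed sensing with generalization error bounds,'' arXiv:2205.07050.
\bibitem{shultzman} A. Shultzman, E. Azar, M. R. D. Rodrigues, and Y. C. Eldar, ``Generalization and estimation error bounds for model-based neural networks,'' arXiv:2304.09802.
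\bibitem{chou} H.-H. Chou, J. Maly, and H. Rauhut, ``Compressive sensing -- introduction and relations to deep learning,'' arXiv:2608.24211.
\bibitem{feldman} V. Feldman, ``Generalization of ERM in stochastic convex optimization: The dimension strikes back,'' in \emph{Proc. NeurIPS}, 2016.
\bibitem{dg24} A. Daniely and E. Granot, ``On the sample complexity of two-layer networks: Lipschitz vs. element-wise Lipschitz activation,'' arXiv:2211.09634.
\bibitem{magen} R. Magen and O. Shamir, ``Initialization-dependent sample complexity of linear predictors and neural networks,'' arXiv:2305.16475.
\bibitem{bnr} J. Bri\"et, A. Naor, and O. Regev, ``Locally decodable codes and the failure of cotype for projective tensor products,'' arXiv:1208.0539.
\bibitem{bdg} J. Bri\"et, Z. Dvir, and S. Gopi, ``Outlaw distributions and locally decodable codes,'' arXiv:1609.06355.
\bibitem{trevisan} L. Trevisan, ``Some applications of coding theory in computational complexity,'' arXiv:cs/0409044.
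\bibitem{ssim} Z. Wang, A. C. Bovik, H. R. Sheikh, and E. P. Simoncelli, ``Image quality assessment: From error visibility to structural similarity,'' \emph{IEEE Trans. Image Process.}, vol. 13, no. 4, 2004.
\bibitem{ssbd} S. Shalev-Shwartz and S. Ben-David, \emph{Understanding Machine Learning: From Theory to Algorithms}. Cambridge Univ. Press, 2014.
\bibitem{maurer} A. Maurer, ``A vector-contraction inequality for Rademacher complexities,'' in \emph{Proc. ALT}, 2016.
\bibitem{zhang} T. Zhang, ``Covering number bounds of certain regularized linear function classes,'' \emph{J. Mach. Learn. Res.}, vol. 2, 2002.
\end{thebibliography}

\end{document}
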